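# Contextual Multi-armed Bandit with a Dominant Objective and Reactive Contexts: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tekin and Turğay introduced the contextual multi-armed bandit (MAB) with a dominant and a non-dominant objective. For $\alpha$-Hölder rewards on $[0,1]^d$, their algorithm MOC-MAB has regret $\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$ in both objectives. We prove that this exponent cannot be improved when the contexts can react to the learner's past choices, even if each context is nearly uniform given the past. We also determine how much reaction is needed. If the contexts react with delay $D$ and in at most a fraction $\rho$ of the rounds, then for a fixed number of arms the minimax regret is, up to logarithmic factors,
$$T^{\frac{\alpha+d}{2\alpha+d}}+\min\Big\{\rho^{\frac{\alpha}{3\alpha+d}}\,T^{\frac{2\alpha+d}{3\alpha+d}},\ \ T D^{-\frac{\alpha}{2\alpha+d}}\Big\}.$$
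More generally, we find the whole trade-off between the two regrets, and show that it jumps at a point set by the delay. The matching algorithm knows neither $D$ nor $\rho$, and its Pareto regret is optimal up to a logarithmic factor at every point of the trade-off.

**Index Terms**—Contextual MAB, lexicographic optimality, minimax lower bound, adaptive adversary, moment matching, Pareto regret.

## I. Introduction

In many sequential decision problems, today's actions affect who arrives tomorrow. For example, users who receive poor recommendations stop visiting. With a single objective and Hölder rewards, such reactions do not change the minimax regret rate. We show that they do change it when a second, non-dominant objective is present.

We work in the model of Tekin and Turğay [1]. The optimal arm for a context maximizes the first expected reward, with ties broken by the second. The 2D regret is the pair of cumulative losses against this arm. With tolerance $\varepsilon$, MOC-MAB has regret $\tilde O(T\varepsilon)$ in the first objective and $\tilde O(T\varepsilon+K\varepsilon^{-2-d/\alpha})$ in the second, where $K$ is the number of arms. The last term is the cost of estimating every arm to accuracy $\varepsilon$ everywhere. Balancing the terms gives the exponent $(2\alpha+d)/(3\alpha+d)$, which exceeds the single-objective exponent $(\alpha+d)/(2\alpha+d)$. No matching lower bound is given in [1].

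The usual way to prove such a bound is to add up lower bounds over many small regions of the context set. This fails here because the second regret can be negative. A learner can accept a small loss in the first objective in one region, gain a large reward in the second, and spend that gain on exploration elsewhere. Our lower bound therefore uses two families of instances. In the first, no such gain exists anywhere. In the second, a learner that does not explore loses in the first objective. Moment matching makes the families indistinguishable unless some region is sampled heavily, and the contexts leave a region before this happens.

Our results are as follows, with logarithmic factors omitted.

1. A learner with regret $T\varepsilon$ in the first objective must pay $\rho K\varepsilon^{-2-d/\alpha}$ in the second if a fraction $\rho$ of the contexts can react within $\varepsilon^{-2-d/\alpha}$ rounds (Theorem 1). Hence MOC-MAB is minimax optimal for constant $\rho$, even with delays as long as $T^{(2\alpha+d)/(3\alpha+d)}$.
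2. This cost, added to the single-objective regret, is also sufficient. It disappears once the delay exceeds $K\varepsilon^{-2-d/\alpha}$ (Theorem 2). In particular, the lower bound could not have been proved with contexts fixed in advance.
3. In [1], tuning for optimal first-objective or Pareto regret makes the bound on the second regret linear. We show that a nearly linear loss is unavoidable for the former and unnecessary for the latter (Corollary 2).

Section II reviews earlier work and Section III gives the model. The lower bound is proved in Section IV. The algorithm is described in Section V and analyzed in Section VI. Section VII contains two extensions, and Section VIII concludes.

## II. Related Work

Table I compares our bounds with the closest results.

**Table I.** Regret bounds for a fixed number of arms, with $s=d/\alpha$.

| Work | Setting | Regret |
|---|---|---|
| [2], [3] | Contextual, one objective | $\tilde\Theta(T^{(1+s)/(2+s)})$ |
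| [1] | Contextual, dominant objective | $\tilde O(T^{(2+s)/(3+s)})$ |
| [6] | Lexicographic, no contexts | $\tilde O(T^{2/3})$, priority-based regret |
| [8] | Lexicographic, no contexts, known trade-off bound | $\tilde O(\sqrt T)$ |
| This work | As in [1], unrestricted contexts | $\Omega(T^{(2+s)/(3+s)}/\log^2T)$ |
| This work | As in [1], every $D$ and $\rho$ | Matching bounds up to logarithms |

### A. The Contextual MAB

Upper and lower bounds under similarity information are given in [2], [3]. Differences between oblivious and adaptive environments are known in other models. For linear rewards, Jin [10] shows that adaptivity costs a power of the dimension, while the $\sqrt T$ rate is unchanged. In online classification, adaptive inputs with bounded conditional density are nearly as easy as independent ones [11]. Our lower bound uses such inputs and still changes the exponent of $T$.

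Closest to our construction is the model selection lower bound of Marinov and Zimmert [9], whose adversary changes the context in response to the learner's exploration. We borrow this idea and combine it with moment matching, which is needed to rule out negative regret.

### B. The Multi-objective MAB

Nearly tight bounds for the contextual Pareto regret alone appear in [5]. Hüyük and Tekin [6] study lexicographic objectives without contexts. Xue et al. [7], [8] obtain single-objective rates by assuming a known bound on the gain in a lower objective per unit of loss in a higher one. Neither [1] nor this paper assumes such a bound. We are not aware of a published lower bound on the contextual 2D regret that exceeds the single-objective rate.

### C. Techniques

Matching the moments of two priors is a classical method [12]. Juditsky and Nemirovski [13] used it to show that, with passive observations, testing whether a function is nonnegative is almost as hard as estimating it. A bandit learner could evade that result by concentrating its samples. Reactive contexts prevent this.

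Our algorithm uses the exploration step of MOC-MAB and an optimistic weighted sum of the objectives, as in constrained bandits [14]. It samples at several accuracies, following Levin's work investment strategy [15]. Using negative regret to offset other losses is also a known idea; see, e.g., [16].

## III. Problem Description

### A. System Model

There are $K\ge2$ arms and $T\ge K$ rounds. In round $t$ the learner sees $x_t\in[0,1]^d$, selects $a_t$, and receives $r_t^i=\mu^i_{a_t}(x_t)+\kappa_t^i$ for $i=1,2$. The means lie in $[0,1]$ and satisfy
$$|\mu_a^i(x)-\mu_a^i(x')|\le L\|x-x'\|^\alpha\tag{1}$$
for known $L>0$ and $0<\alpha\le1$.

The environment may use a random seed, drawn before round 1 and independent of the learner's coins. Each $\kappa_t^i$ is 1-sub-Gaussian conditionally on the seed, on everything that happened in earlier rounds, and on $(x_t,a_t)$.

**Definition 1.** Let $D\in\{1,\dots,T\}$ and $\rho\in[0,1]$. The contexts are *$(D,\rho)$-reactive* if:

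1. each $x_t$ is a function of the seed and of the arms and rewards of rounds $1,\dots,t-D$;
2. there is a sequence $(\bar x_t)$, determined by the seed, such that $x_t\ne\bar x_t$ in at most $\rho T$ rounds.

In a recommender system, $D$ is the time it takes for dissatisfaction to affect traffic, and $\rho$ is the share of traffic that can be affected. The case $D=\rho=1$ places no restriction on the contexts. The cases $D=T$ and $\rho=0$ fix them in advance.

The bounds in [1] are stated for arbitrary contexts, without distinguishing these cases. Their proofs use only a martingale inequality and pathwise counting, so they cover all of them.

### B. Definitions of the Regrets

Let $a^*(x)$ maximize $\mu_a^2(x)$ among the maximizers of $\mu_a^1(x)$, and let $\mu_*^i(x)=\mu^i_{a^*(x)}(x)$. The 2D regret and the Pareto regret are given by
$$\mathrm{Reg}^i(T)=\sum_{t=1}^T\big(\mu_*^i(x_t)-\mu^i_{a_t}(x_t)\big),\qquad \mathrm{PR}(T)=\sum_{t=1}^T\max_a\min_i\big(\mu_a^i(x_t)-\mu^i_{a_t}(x_t)\big).$$
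The summand of $\mathrm{PR}$ is the infimum of the amounts that, added to both means of $a_t$, make it undominated. The minimax 2D regret is
$$\mathcal R(T,D,\rho)=\inf_{\text{learners}}\ \sup_{(D,\rho)\text{-reactive instances}}\ \max_i\ \mathrm E[\mathrm{Reg}^i(T)].$$

Throughout, we write
$$s=d/\alpha\ge1,\qquad \varepsilon_0=(K/T)^{1/(2+s)},\qquad R_0=T\varepsilon_0,\qquad n(\varepsilon)=K\varepsilon^{-2-s}.$$
For $\varepsilon\in[\varepsilon_0,1]$ we have $n(\varepsilon)\le T$ and $K\varepsilon^{-2}\le T\varepsilon_0^s\le R_0$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $d,\alpha,L$.

**Remark 1.** For every learner, each of $\mathrm E[\mathrm{Reg}^1(T)]$, $\mathrm E[\mathrm{Reg}^2(T)]$ and $\mathrm E[\mathrm{PR}(T)]$ is at least $cR_0$ on some instance with fixed contexts. This is the standard single-objective bound. One places independent copies of the hard $K$-armed instance of [4, Theorem 5.1] at order $\varepsilon_0^{-s}$ separated contexts, and shows each context order $K\varepsilon_0^{-2}$ times. The resulting rewards serve, respectively, as objective 1, as objective 2 with objective 1 constant, and as both objectives.

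## IV. The Lower Bound

Let $m=\lceil2\log_2T\rceil$. Fix $\rho\in(0,1]$ and $\varepsilon\ge\varepsilon_0$, and set
$$M=\varepsilon m^2,\qquad \gamma=\frac{2^{-d}}{35},\qquad k=\Big\lfloor\frac1{8M^2}\Big\rfloor,\qquad g=\Big\lfloor\frac12\Big(\frac{\min\{L,1\}}{M}\Big)^{1/\alpha}\Big\rfloor,\qquad N=g^d.$$
Assume that $M$ is below a sufficiently small constant. Since $T\ge n(M)$, we then have, for a constant $c_1>0$,
$$c_1M^{-2-s}\le Nk\le M^{-2-s}\le T/K,\qquad Ne^{-k}\le\gamma,\qquad N2^{-m}\le\gamma.\tag{2}$$

We start with two priors. One is supported on nonpositive numbers, and the other puts constant mass on a positive number.

**Lemma 1.** There are probability measures $\pi_0$ on $[-M,0]$ and $\pi_1$ on $[-M,0]\cup\{\varepsilon\}$ that have the same first $m$ moments and satisfy $\pi_1(\{\varepsilon\})\ge2/5$.

*Proof.* See Appendix A. ∎

**Rewards.** Divide $[0,1]^d$ into $N$ cells of side $1/g$. For $x$ in cell $p$, let $\varphi(x)=\min\{1,4g\,\mathrm{dist}(x,\partial p)\}$. The *core* of $p$, where $\varphi=1$, occupies a fraction $2^{-d}$ of its volume.

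One arm is *safe* and has means $(1/2,1)$. The other arms are *risky*. In cell $p$, risky arm $a$ has means
$$\Big(\frac{1+\theta_{p,a}\varphi(x)}2,\ 0\Big),\qquad |\theta_{p,a}|\le M.$$
All rewards are Bernoulli. Between two contexts, a mean changes by at most
$$M\min\{1,2g\|x-x'\|\}\le M(2g)^\alpha\|x-x'\|^\alpha,$$
so (1) holds.

Each cell has a *key arm*, drawn independently and uniformly from the risky arms. Under $\Pr_0$, all $\theta_{p,a}$ are drawn independently from $\pi_0$. Under $\Pr_1$, the parameters of the key arms are drawn from $\pi_1$ instead.

**Contexts.** The $\bar x_t$ are independent and uniform. A cell is *triggered* when its key arm is played in it for the $k$th time. Each of the first $H=\lfloor\gamma\rho N\rfloor$ triggered cells is *closed* permanently, starting $D$ rounds after its trigger.

If $\bar x_t$ lies in a closed cell and fewer than $\lfloor\rho T\rfloor$ replacements have been made, then $x_t$ is drawn uniformly from the union of the open cells. Otherwise $x_t=\bar x_t$. This process is $(D,\rho)$-reactive. Given the past, the density of $x_t$ is at most $N/(N-H)\le1+\rho$.

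Let $Z$ be the number of plays of risky arms. Under $\Pr_0$ the safe arm is optimal everywhere, so
$$\mathrm{Reg}^2(T)=Z.\tag{3}$$
Let $F_0$ be the event that some key arm is played $2k$ times in its cell. The next lemma shows that the learner cannot tell the priors apart before $F_0$ occurs.

**Lemma 2.** For any $z$, the event $F=F_0\cup\{Z\ge z\}$ satisfies $|\Pr_1(F)-\Pr_0(F)|\le\gamma$.

*Proof.* For every cell $p$ and risky arm $a$, draw a table of independent signs $\xi_1,\xi_2,\dots$ with mean $\theta_{p,a}$. At the $i$th play of $a$ in $p$, let the first reward be $(1+\xi_i)/2$ with probability $\varphi(x_t)$, and a fair bit otherwise. This produces the correct reward distribution.

Condition on the key arms. The event $F$ is determined by the first $2k$ entries of the $N$ key tables, together with independent variables whose law is the same under both priors.

Under $\pi_h$, a string $\xi\in\{-1,1\}^{2k}$ has probability
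$$2^{-2k}\sum_{S\subseteq\{1,\dots,2k\}}\mathrm E_{\pi_h}[\theta^{|S|}]\prod_{i\in S}\xi_i.$$
The products are orthonormal under the uniform measure. By Lemma 1 and the Cauchy–Schwarz inequality, the total variation distance for one table is at most
$$\frac12\Big(\sum_{j>m}\binom{2k}{j}(2M^j)^2\Big)^{1/2}\le\Big(\sum_{j>m}4^{-j}\Big)^{1/2}\le2^{-m}.$$
Summing over the tables and using (2) gives the result. ∎

Next, we show that triggering a cell costs order $Kk$ risky plays, because the learner does not know which arm is the key.

**Lemma 3.** The number $Y$ of triggered cells satisfies $\mathrm E_0[Y]\le2\,\mathrm E_0[Z]/((K-1)k)$.

*Proof.* Fix a cell $p$. Under $\Pr_0$, its key arm is independent of the parameters, the tables, the other keys, the seed and all coins. Condition on these, and consider the reference run in which $p$ is never triggered. Suppose that $S$ risky arms reach $k$ plays in $p$ during this run, and list them in the order in which they do so.

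The actual run agrees with the reference run until the key arm of $p$ reaches $k$ plays. Hence $p$ is triggered with probability $S/(K-1)$.

If the key is the $i$th arm on the list, the actual run has at least $ik$ risky plays in $p$. If the key is not on the list, it has at least $Sk$. The conditional expected number of risky plays in $p$ is therefore at least $Sk/2$. Take expectations and sum over $p$. ∎

**Theorem 1.** There is $c>0$ with the following property. Suppose that $\rho\in(0,1]$, $\varepsilon_0\le\varepsilon\le c/m^2$ and $D\le c(\varepsilon m^2)^{-2-s}$. Then for every learner there is a $(D,\rho)$-reactive instance on which
$$\mathrm E[\mathrm{Reg}^1(T)]\ge cT\varepsilon\qquad\text{or}\qquad \mathrm E[\mathrm{Reg}^2(T)]\ge c\rho\,n(\varepsilon m^2).$$
In this instance the rewards are Bernoulli, and every context has density at most $1+\rho$ given the past.

*Proof.* If $\mathrm E_0[Z]>\gamma^2\rho(K-1)Nk/2$, then (2) and (3) give the second alternative for some instance in the support of the prior. Assume the reverse inequality, and let $F=F_0\cup\{Z\ge\gamma T\}$. Consider four events under $\Pr_0$.

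1. *More than $H$ cells are triggered.* Since $H+1>\gamma\rho N$, Lemma 3 and Markov's inequality bound the probability by $\gamma$.
2. *More than $\rho T$ of the $\bar x_t$ fall in closed cells.* Their expected number is at most $TH/N\le\gamma\rho T$, so the probability is at most $\gamma$.
3. *Some cell is visited at least $k$ times in the $D-1$ rounds after its trigger.* Each such visit has conditional probability at most $2/N$. For small $c$ we have $D\le Nk/15$, so the probability is at most $N\binom Dk(2/N)^k\le Ne^{-k}\le\gamma$.
4. *$Z\ge\gamma T$.* Since $KNk\le T$, Markov's inequality bounds the probability by $\gamma$.

If none of the first three events occurs, every key arm is played at most $2k-1$ times in its cell. Hence $\Pr_0(F)\le4\gamma$. Lemma 2 gives $\Pr_1(F)\le5\gamma$, and therefore $\mathrm E_1[Z]\le6\gamma T$.

Call a cell *good* if its key arm has parameter $\varepsilon$. Under $\Pr_1$ the expected fraction of good cells is at least $2/5$, and at most a fraction $\gamma$ of all cells is ever closed. Since $\bar x_t$ is independent of the parameters and the past, $x_t$ lies in the core of a good cell with probability at least $2^{-d}(2/5-\gamma)\ge13\gamma$.

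Playing the safe arm at such a context loses $\varepsilon/2$ in the first objective, and losses in that objective are never negative. Thus
$$\mathrm E_1[\mathrm{Reg}^1(T)]\ge\frac\varepsilon2(13\gamma T-6\gamma T).$$
Some instance in the support of the prior therefore satisfies the first alternative. ∎

**Remark 2.** For $K=2$, the rule that generates the contexts is the same in all instances and ignores the rewards. The bound therefore holds even if this rule is disclosed to the learner.

## V. The Learning Algorithm

MOC-MAB explores every cell to accuracy $\varepsilon$. Our algorithm, AUDIT-MAB, usually plays the arm with the best weighted index. It explores only to check a random sample of its own past decisions. When the checks reveal a large loss in the first objective, it doubles the weight of that objective. When too many checks remain unfinished because the contexts have moved away, it doubles the sampling rate.

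The input is a tolerance $\varepsilon\in[\varepsilon_0,1]$. Let
$$\ell=2^{d+2}+4\log T,\qquad B=2\sqrt{2\ell}+3Ld^{\alpha/2},\qquad J=\lfloor\log_2(1/\varepsilon)\rfloor.$$

We keep two uniform partitions. The coarse one has $\lceil\varepsilon^{-1/\alpha}\rceil$ cells per side, and the fine one has $\lceil\varepsilon_0^{-1/\alpha}\rceil$. For each cell $p$ and arm $a$, we store the number of plays $N_{a,p}$ and the sample means $\hat\mu^i_{a,p}$.

Let $u_{a,p}=\sqrt{2\ell/N_{a,p}}+v_p$, where $v_p=Ld^{\alpha/2}\varepsilon$ for coarse cells and $v_p=Ld^{\alpha/2}\varepsilon_0$ for fine cells. When $N_{a,p}=0$, we set $u_{a,p}=\infty$. At the start of round $t$, define
$$U_a^i(t)=\min\Big\{1,\ \min_p(\hat\mu^i_{a,p}+u_{a,p})\Big\},\qquad w_a(t)=\min\Big\{1,\ \min_p2u_{a,p}\Big\},$$
where $p$ ranges over the two cells that contain $x_t$.

A request for a check is called a *ticket*. It has a level $j\in\{0,\dots,J\}$ and a value, and it waits in a coarse cell until it is served.

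**Algorithm 1: AUDIT-MAB**

Start the first phase with $\lambda=1$, $q=1/(T\varepsilon^2)$ and no tickets. In round $t$:

1. Let $p_t$ be the coarse cell containing $x_t$, and let $b_t\in\arg\max_aU_a^1(t)$.
2. For every $j$ with $N_{b_t,p_t}\ge4^j$, serve and remove all level-$j$ tickets in $p_t$. A served ticket with value $y$ is *positive* if $U^1_{b_t}(t)-y\ge2B2^{-j}$.
3. If a ticket remains in $p_t$, play $a_t=b_t$ and call $t$ an *audit round*. Otherwise play $a_t\in\arg\max_a\{\lambda U_a^1(t)+U_a^2(t)\}$.
4. Observe the rewards and update both partitions.
5. For each $j$, independently with probability $q4^{-j}$, place in $p_t$ a level-$j$ ticket with value $U^1_{a_t}(t)$.
6. With $h_j=qT\varepsilon2^{-j}$, evaluate two tests:
   - **(T1)** For some $j$, at least $3\ell h_j$ level-$j$ tickets have been positive in this phase.
   - **(T2)** For some $j$, more than $4\ell h_j$ level-$j$ tickets are waiting in total.
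7. If (T1) holds, double $\lambda$. If (T2) holds, replace $q$ by $\min\{2q,1\}$. If either holds, discard all tickets and start a new phase.

Since $2^{-j}\ge\varepsilon$, we always have $h_j\ge qT\varepsilon^2\ge1$.

## VI. Regret Analysis

Let $\lambda_t$ and $q_t$ be the values used in round $t$, and define
$$w_t=w_{a_t}(t),\qquad z_t=\mu_*^1(x_t)-U^1_{a_t}(t),\qquad W=2^{d+1}BR_0.$$
The fine partition has $N_0\le2^d\varepsilon_0^{-s}$ cells, so $KN_0\le2^dT\varepsilon_0^2$. Using $\sum_{i\le n}i^{-1/2}\le2\sqrt n$ and the Cauchy–Schwarz inequality, we get
$$\sum_{t\le T}w_t\le KN_0+4\sqrt{2\ell KN_0T}+2Ld^{\alpha/2}\varepsilon_0T\le W.\tag{4}$$

For a set $S$ of rounds, let $X_j(S)$ be the number of level-$j$ tickets issued in $S$, and let $Q_j(S)=\sum_{t\in S}q_t4^{-j}$. For each $j$ we use the following sets:

- $\{t\in I:z_t\ge B2^{-j}\}$ and $\{t\in I:z_t\ge3B2^{-j}\}$, for every interval $I$;
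- $\{1,\dots,t\}$ and the set $S_{j,t}$ defined in Appendix C, for every $t$.

**Lemma 4.** There is an event $\mathcal G$ of probability at least $1-1/T$ on which, for all $a,i,t$,
$$0\le U_a^i(t)-\mu_a^i(x_t)\le w_a(t),\tag{5}$$
and, for every $j$ and each of the sets above,
$$X_j(S)\le2Q_j(S)+\ell,\qquad Q_j(S)\le2X_j(S)+2\ell.\tag{6}$$

*Proof.* See Appendix B. ∎

The next lemma shows that a positive $z_t$ earns reward in the second objective, and that tickets measure $z_t$.

**Lemma 5.** On $\mathcal G$, the following hold for every $t$.

(a) $-w_t\le z_t\le1/\lambda_t$ and $\mu_*^1(x_t)-\mu^1_{a_t}(x_t)\le z_t+w_t$.

(b) $\mu_*^2(x_t)-\mu^2_{a_t}(x_t)\le\mathbf 1\{t\text{ is an audit round}\}+w_t-\lambda_tz_t$.

(c) If a level-$j$ ticket issued in round $t$ is positive, then $z_t\ge B2^{-j}$. If it is served and $z_t\ge3B2^{-j}$, then it is positive.

*Proof.* In an audit round, (5) gives $z_t\le0$. In any other round, comparing $a_t$ with $a^*(x_t)$ gives
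$$\lambda_tz_t\le U^2_{a_t}(t)-\mu_*^2(x_t)\le1.$$
These facts and (5) prove (a) and (b).

Suppose the ticket is served in round $t'$, and let $v=Ld^{\alpha/2}\varepsilon$. By (5) and the condition in step 2,
$$0\le U^1_{b_{t'}}(t')-\mu_*^1(x_{t'})\le2\sqrt{2\ell}\,2^{-j}+2v.$$
Also $|\mu_*^1(x_{t'})-\mu_*^1(x_t)|\le v$. The quantity tested in step 2 is therefore within $B2^{-j}$ of $z_t$, which proves (c). ∎

Definition 1 is used only in the following lemma.

**Lemma 6.** On $\mathcal G$, (T2) can hold in round $t$ only if $D<n(\varepsilon)$ and $Kq_tT<\rho\,n(\varepsilon)$.

*Proof.* See Appendix C. ∎

We now bound the loss in one phase from both sides. Write $z^+=\max\{z,0\}$.

**Lemma 7.** On $\mathcal G$, there are $O(\log T)$ phases, and each phase $I$ satisfies $\sum_{t\in I}z_t^+=O(T\varepsilon\log^{5/2}T)$. If $I$ ends with (T1), then $\sum_{t\in I}z_t^+\ge2W$.

*Proof.* If $\lambda\ge1/\varepsilon$, then $z_t\le\varepsilon<B2^{-j}$ for every $j$, so no ticket is positive. Thus (T1) holds at most $J+1$ times. By Lemma 6, (T2) holds only when $q<1/K\le1/2$, so it always doubles $q$. This happens at most $\log_2T$ times.

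Suppose that $I$ ends with (T1) at level $j$. The positive tickets were issued in $S=\{t\in I:z_t\ge B2^{-j}\}$. By (6), $3\ell h_j\le2q4^{-j}|S|+\ell$, so $|S|\ge\ell T\varepsilon2^j$. Hence
$$\sum_{t\in I}z_t^+\ge B\ell T\varepsilon\ge2W.$$

For the upper bound, let $I'$ be $I$ without its last round, and let $S_j=\{t\in I':z_t\ge3B2^{-j}\}$. At the end of $I'$, every level-$j$ ticket issued in $S_j$ is positive or waiting, and neither test holds. So $X_j(S_j)\le7\ell h_j$, and (6) gives $|S_j|\le16\ell T\varepsilon2^j$. Since $z_t\le1<3B$,
$$z_t^+\le3B2^{-J}+\sum_{j=0}^J3B2^{-j}\,\mathbf 1\{z_t\ge3B2^{-j}\}.$$
Summing over $I'$ and adding the last round gives
$$\sum_{t\in I}z_t^+\le1+6BT\varepsilon+48(J+1)B\ell T\varepsilon.\qquad∎$$

**Theorem 2.** Run AUDIT-MAB with $\varepsilon\in[\varepsilon_0,1]$ on any $(D,\rho)$-reactive instance. With probability at least $1-1/T$, for all $t\le T$,
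$$\begin{aligned}
\mathrm{Reg}^1(t)&\le C\,T\varepsilon\log^{7/2}T,\\
\mathrm{Reg}^2(t)&\le C\big(R_0+\rho\,n(\varepsilon)\,\mathbf 1\{D<n(\varepsilon)\}\big)\log T,\\
\mathrm{PR}(t)&\le C\,R_0\log^{1/2}T.
\end{aligned}$$
The same bounds hold in expectation.

*Proof.* Work on $\mathcal G$. The first bound follows from Lemma 5(a), Lemma 7 and (4).

Let $A_t$ be the number of audit rounds up to round $t$. Whenever a level-$j$ ticket remains in the current cell after step 2, the algorithm increases a counter of that cell that is below $4^j$. Hence each such ticket causes at most $K4^j$ audit rounds. By (6),
$$A_t\le\sum_{j=0}^JK4^j(2q_t4^{-j}T+\ell)=O(Kq_tT\log T),\tag{7}$$
where we used $4^J\le\varepsilon^{-2}\le q_tT$. By Lemma 6,
$$Kq_tT\le\max\big\{K\varepsilon^{-2},\ 2\rho\,n(\varepsilon)\mathbf 1\{D<n(\varepsilon)\}\big\}.$$

Lemma 5(a) gives $z_u\ge z_u^+-w_u$. Since $\lambda$ never decreases, Lemma 5(b) and (4) give
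$$\mathrm{Reg}^2(t)\le A_t+W+\lambda_tW-\sum_{u\le t}\lambda_uz_u^+.$$
If $\lambda_t>1$, an earlier phase with weight $\lambda_t/2$ ended with (T1). By Lemma 7, that phase alone contributes at least $\lambda_tW$ to the last sum. So in all cases
$$\mathrm{Reg}^2(t)\le A_t+2W.\tag{8}$$
Together with $K\varepsilon^{-2}\le R_0$, this proves the second bound.

In every round, $a_t$ maximizes $\omega_1U_a^1(t)+\omega_2U_a^2(t)$ for some nonnegative weights that sum to one. For any arm $a$, (5) then gives
$$\min_i\big(\mu_a^i(x_t)-\mu^i_{a_t}(x_t)\big)\le\sum_i\omega_i\big(U^i_{a_t}(t)-\mu^i_{a_t}(x_t)\big)\le w_t.$$
Thus $\mathrm{PR}(t)\le W$.

Finally, each regret is at most $T$, so the complement of $\mathcal G$ adds at most 1 to its expectation. ∎

Combining the two theorems gives the minimax 2D regret.

**Corollary 1.** Let
$$\varepsilon_-=\min\big\{(\rho K/T)^{\frac1{3+s}},\ D^{-\frac1{2+s}}\big\},\qquad \varepsilon_+=\min\big\{(\rho K/T)^{\frac1{3+s}},\ (K/D)^{\frac1{2+s}}\big\}.$$
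Then
$$c\Big(R_0+\frac{T\varepsilon_-}{\log^2T}\Big)\le\mathcal R(T,D,\rho)\le C(R_0+T\varepsilon_+)\log^{7/2}T.$$
In particular, $\mathcal R(T,1,1)=\tilde\Theta\big(K^{\frac{\alpha}{3\alpha+d}}\,T^{\frac{2\alpha+d}{3\alpha+d}}\big)$.

*Proof.* For the lower bound, take $\varepsilon=c\varepsilon_-/m^2$, where $c\le1$ is the constant of Theorem 1. If $\varepsilon<\varepsilon_0$, Remark 1 suffices. Otherwise Theorem 1 applies and $\rho\,n(\varepsilon m^2)\ge T\varepsilon_-$. So $\mathcal R\ge cT\varepsilon$, which we combine with Remark 1.

For the upper bound, apply Theorem 2 with $\varepsilon=\max\{\varepsilon_0,\varepsilon_+\}$. For this choice, either $\rho\,n(\varepsilon)\le T\varepsilon$ or $n(\varepsilon)\le D$. ∎

The theorems also determine the trade-off between the objectives.

**Corollary 2.** Fix $K$. Let $D=\lceil T^\delta\rceil$ and $\rho=T^{-r}$, where $\delta\in[0,1]$ and $r\ge0$, and let $0<\beta\le1/(2+s)$. Consider learners whose worst-case $\mathrm E[\mathrm{Reg}^1(T)]$ is at most $T^{1-\beta+o(1)}$. The smallest exponent of the worst-case $\mathrm E[\mathrm{Reg}^2(T)]$ that they can achieve is
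$$\begin{cases}\dfrac{1+s}{2+s}&\text{if }(2+s)\beta\le\delta,\\[3mm] \max\Big\{\dfrac{1+s}{2+s},\ (2+s)\beta-r\Big\}&\text{if }(2+s)\beta>\delta.\end{cases}$$
It is achieved together with the optimal Pareto regret exponent $(1+s)/(2+s)$.

*Proof.* For achievability, apply Theorem 2 with $\varepsilon=K^{1/(2+s)}T^{-\beta}$, for which $n(\varepsilon)=T^{(2+s)\beta}$. Remark 1 gives the lower bound $(1+s)/(2+s)$. In the second case, also apply Theorem 1 with $\varepsilon=T^{-\beta'}$, where $\delta/(2+s)<\beta'<\beta$. Its first alternative is excluded for large $T$. Let $\beta'$ increase to $\beta$. ∎

For example, let $d=\alpha=\rho=1$ and $D=T^{0.9}$. A learner that accepts regret $T^{0.7}$ in the first objective can have regret $T^{2/3}$ in the second. Any smaller exponent in the first objective forces an exponent above $0.9$ in the second. The optimal exponent $2/3$ in the first objective forces regret $T^{1-o(1)}$ in the second.

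## VII. Extensions

### A. Choosing the Tolerance Online

The tolerance used in Corollary 1 depends on $D$ and $\rho$. To remove this dependence, start AUDIT-MAB with $\varepsilon=\varepsilon_0$. Whenever step 7 makes $Kq>\varepsilon$ while $\varepsilon<1$, start a fresh copy with the same $T$ and tolerance $\min\{2\varepsilon,1\}$.

**Corollary 3.** This learner attains the upper bound of Corollary 1 for all $D$ and $\rho$ simultaneously.

*Proof.* There are $O(\log T)$ copies. Condition on the history at the start of a copy, and pad the remaining contexts to length $T$ with a fixed point. The resulting process is $(D,\rho)$-reactive, so Section VI applies to each copy. Failures of the events $\mathcal G$ add $O(\log T)$ to the expected regret.

Since $\varepsilon^3\ge K/T$, each copy starts with $Kq\le\varepsilon$, and this inequality holds in every round that the copy plays. By Theorem 2, (7) and (8), both of its regrets are $O(T\varepsilon\log^{7/2}T)$.

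By Lemma 6, a restart implies $D<n(\varepsilon)$ and $T\varepsilon<2\rho\,n(\varepsilon)$, and hence $\varepsilon<2\varepsilon_+$. The last tolerance is therefore at most $\max\{\varepsilon_0,4\varepsilon_+\}$. Summing the geometric series gives the result. ∎

### B. Users Who Leave After One Bad Experience

The contexts in Section IV depend on long-term counters. The lower bound also holds for a simple process that remembers only the previous round.

Divide time into blocks of $\tau$ rounds. A new user with an independent uniform context arrives at the start of each block, and after every round in which $r_t^2=0$. Otherwise the current user stays.

**Corollary 4.** There is $c>0$ such that, for $K=2$ and $\varepsilon_0\le\varepsilon\le c/m^2$, the following holds for some $\tau$. Under this process, every learner has $\mathrm E[\mathrm{Reg}^1(T)]\ge cT\varepsilon$ or $\mathrm E[\mathrm{Reg}^2(T)]\ge c\,n(\varepsilon m^2)$ on some instance.

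*Proof.* Use the rewards and priors of Section IV, for which (3) and Lemma 2 hold unchanged. Let $\tau=\lceil32T/(Nk)\rceil$, so that $Nk/33\le T/\tau\le Nk/32$. As before, we may assume that $\mathrm E_0[Z]\le\gamma^2Nk/33$. Then $\Pr_0(Z\ge\gamma T/\tau)\le\gamma$.

If $Z<\gamma T/\tau$, at most $(1+\gamma)T/\tau+1\le Nk/8$ users arrive, and each receives the risky arm at most once. The probability that some cell contains $2k$ of the first $\lfloor Nk/8\rfloor$ users is at most $N(e/16)^{2k}\le\gamma$. Thus $F=F_0\cup\{Z\ge\gamma T/\tau\}$ satisfies $\Pr_0(F)\le2\gamma$ and $\Pr_1(F)\le3\gamma$.

Under $\Pr_1$, the blocks that contain a risky play cover at most $4\gamma T$ rounds in expectation. The blocks whose first user lies in the core of a good cell cover at least $14\gamma T$ rounds in expectation. Hence $\mathrm E_1[\mathrm{Reg}^1(T)]\ge5\gamma\varepsilon T$. ∎

## VIII. Conclusion

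The exponent $(2\alpha+d)/(3\alpha+d)$ of Tekin and Turğay is optimal for unrestricted contexts. Its excess over the single-objective exponent comes from the ability of the contexts to leave a region while the learner explores it. We determined how this excess depends on the delay and the extent of the reaction, and showed that optimal Pareto regret can be obtained at the same time.

Two gaps remain. The upper and lower bounds differ by powers of $\log T$. When the number of arms grows, they locate the critical delay only within a factor of $K$.

## Appendix A: Proof of Lemma 1

Let $y_i=M(\cos(i\pi/m)-1)/2\in[-M,0]$ for $i=0,\dots,m$. By Lagrange interpolation, every polynomial $f$ of degree at most $m$ satisfies
$$f(\varepsilon)=\sum_i\eta_if(y_i),\qquad \eta_i=\prod_{l\ne i}\frac{\varepsilon-y_l}{y_i-y_l}.$$
The weight $\eta_i$ has sign $(-1)^i$, and $\sum_i\eta_i=1$.

Take $f(y)=\mathsf T_m(1+2y/M)$, where $\mathsf T_m$ is the Chebyshev polynomial of degree $m$. Then $f(y_i)=(-1)^i$, so
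$$\sum_i|\eta_i|=\mathsf T_m(1+2/m^2)\le\mathsf T_m(\cosh(2/m))=\cosh2<4.$$
Hence $\Lambda=\sum_{i\text{ even}}\eta_i=(1+\sum_i|\eta_i|)/2<5/2$. Define
$$\pi_0=\frac1\Lambda\sum_{i\text{ even}}\eta_i\delta_{y_i},\qquad \pi_1=\frac1\Lambda\Big(\delta_\varepsilon+\sum_{i\text{ odd}}|\eta_i|\delta_{y_i}\Big).$$
Both are probability measures, and $\pi_1(\{\varepsilon\})=1/\Lambda>2/5$. The interpolation identity shows that their first $m$ moments agree.

## Appendix B: Proof of Lemma 4

Fix a cell, an arm, an objective and a count $n\le T$. By the sub-Gaussian exponential supermartingale, the probability that $n$ plays occur and their noise sum exceeds $\sqrt{2n\ell}$ in absolute value is at most $2e^{-\ell}$. There are at most $2^{d+2}T^2$ such choices. Means vary by at most $v_p$ within cell $p$, so (5) holds outside these events.

For each listed set $S$, whether $t\in S$ is determined by the seed and the history before the coins of round $t$ are flipped. A Bernoulli variable $\zeta$ with mean $\pi$ satisfies $\mathrm E[e^\zeta]\le e^{2\pi}$ and $\mathrm E[e^{-\zeta}]\le e^{-\pi/2}$. Iterated conditioning gives
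$$\mathrm E\big[e^{X_j(S)-2Q_j(S)}\big]\le1,\qquad \mathrm E\big[e^{Q_j(S)/2-X_j(S)}\big]\le1.$$
By Markov's inequality, each inequality in (6) fails with probability at most $e^{-\ell}$.

There are at most $T$ levels and at most $3T^2$ sets per level. The total failure probability is at most $(2^{d+3}+6)T^3e^{-\ell}\le1/T$.

## Appendix C: Proof of Lemma 6

Fix $j$ and $t$, and evaluate $q$ and $h_j$ at round $t$. In this appendix, $N\le2^d\varepsilon^{-s}$ is the number of coarse cells. Since $h_j\ge qT\varepsilon^2$,
$$qNK\le2^d\,\frac{n(\varepsilon)}T\,h_j.\tag{9}$$

Call a round *blocked* if a level-$j$ ticket remains in its cell after step 2. Each blocked round increases a counter of that cell that is below $4^j$, so a cell has at most $K4^j$ blocked rounds. Consequently, if a level-$j$ ticket issued in round $u$ is still waiting in step 6 of round $t$, its cell was visited at most $K4^j$ times in $(u,t]$.

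We show that at most $4\ell h_j$ level-$j$ tickets are waiting in each of the following two cases. In both, we use that $Q_j(S)\le q4^{-j}|S|$ for $S\subseteq\{1,\dots,t\}$, which holds because $q$ never decreases.

**Case 1: $D\ge n(\varepsilon)$.** Divide time into at most $2T/D$ blocks of $D$ rounds. By Definition 1, all contexts of a block are determined before the block begins.

Let $S_{j,t}$ consist of the rounds $u\le t$ whose cell is visited at most $K4^j$ times in the part of $(u,t]$ that lies in the block of $u$. Membership of $u$ is determined before round $u$, as Appendix B requires. Every waiting level-$j$ ticket was issued in this set, and
$$|S_{j,t}|\le\frac{2T}D\,N(K4^j+1)\le\frac{4T}D\,NK4^j.$$
By (9), $Q_j(S_{j,t})\le2^{d+2}h_j\le\ell h_j$. By (6), at most $3\ell h_j$ level-$j$ tickets are waiting.

**Case 2: $D<n(\varepsilon)$ and $KqT\ge\rho\,n(\varepsilon)$.** Let $V_p$ and $\bar V_p$ count the visits of $(x_u)_{u\le t}$ and $(\bar x_u)_{u\le t}$ to cell $p$. Then $\sum_p|V_p-\bar V_p|\le2\rho T$.

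Put $y=T\varepsilon2^j/N$, and call $p$ *heavy* if $|V_p-\bar V_p|>y$. The number of heavy cells is at most
$$\frac{2\rho T}y\le2^{d+1}\rho\,\varepsilon^{-s-1}2^{-j}\le2^{d+1}h_j\le\ell h_j.$$

Whenever $D<n(\varepsilon)$, we define $S_{j,t}$ as the set of rounds $u\le t$ that are blocked, or that are the $i$th visit to their cell $p$ for some $i$ with
$$\bar V_p-y-K4^j\le i\le\bar V_p+y.$$
Since $\bar V_p$ depends only on the seed, membership of $u$ is determined before the coins of round $u$ are flipped. Moreover,
$$|S_{j,t}|\le NK4^j+N(2y+K4^j+1)\le2T\varepsilon2^j+3NK4^j.$$
By (9) and $n(\varepsilon)\le T$, we get $Q_j(S_{j,t})\le(2+3\cdot2^d)h_j\le\ell h_j$. By (6), $X_j(S_{j,t})\le3\ell h_j$.

A level-$j$ ticket waiting in $p$ was issued at a visit whose index lies in $[V_p-K4^j,V_p]$. If $p$ is not heavy, that round belongs to $S_{j,t}$. If $p$ is heavy, every waiting level-$j$ ticket except the oldest was issued in a blocked round, which also belongs to $S_{j,t}$. Hence at most $3\ell h_j+\ell h_j$ level-$j$ tickets are waiting.
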